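# Recovering Guards and Convex-Walled Piecewise Affine Models in Polynomial Time from One Finely Sampled, Exciting Trajectory

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the identification of a system $dx=F(x)\,dt+dW$ in $\mathbb R^n$ whose vector field switches across $k$ unknown hyperplanes, called guards. The data consist of one passively observed trajectory. We assume that it is bounded, that it is sampled at a polynomially high rate, and that it regularly meets each guard at points where the switch is not too small. We show that all guards can then be recovered in time polynomial in $n$, $k$, the inverse accuracy and the excitation parameters, and linear in the number of data points. The field may be discontinuous, and may be a different smooth function on each of exponentially many cells. As a consequence, guarded linear systems can be identified in polynomial time with no rank condition on their matrices or guards. Under further excitation conditions, we also identify two broad classes of piecewise affine systems whose switching set inside each guard is convex. They include polyhedrally guarded systems, arg-max partitions and oblique decision trees in general position. The main tool is a quartic statistic of five consecutive increments. To leading order it ignores smooth dynamics and gives every switch a positive weight.

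## 1 INTRODUCTION

Piecewise affine (PWA) systems are a standard model for processes that combine continuous evolution with logic. Once the switching surfaces and regions are known, fitting the dynamics is a regression problem. Finding the surfaces is the difficult part of identification.

Berger, Narasimhamurthy and Sankaranarayanan [1] introduced *guarded linear systems* (GLS), whose right-hand side is
$$F(x)=A_0\bar x+\sum_{i=1}^k \operatorname{sign}(g_i(x))\,A_i\bar x,\qquad \bar x=(x,1),$$
for affine guards $g_i$. Their algorithm is linear in the number of data points but exponential in $n$ and $k$. They prove that fitting arbitrary data is NP-hard, and that some very simple PWA maps are not GLS. Their motivating data, however, come from continuous-time systems sampled with a small step. We ask whether trajectory data of this type can remove both the exponential cost and the restriction to GLS.

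*Example 1.1 (Polyhedral Guard).* Consider
$$dx=\big(-x+\mathbf 1[g_1(x)>0,\dots,g_k(x)>0]\,A\bar x\big)\,dt+dW .$$
Already for $k=2$, this is the kind of map that [1, Lemma 2.5] separates from GLS. Over a short time $\tau$, the switch displaces the state by order $\tau$ and the noise by order $\sqrt\tau$. A crossing is therefore invisible in the nearby samples. If the trajectory excites the facets in the sense of Sec. 2, our algorithm finds $g_1,\dots,g_k$ and $A$ in polynomial time, even when $k\gg n$.

The contributions of this work are as follows. All assume full-rank Brownian noise and a bounded, finely sampled, exciting trajectory.

- We recover the guards of an arbitrary piecewise smooth system in polynomial time (Theorem 2.5). No parametric form is assumed on the cells.
- We identify GLS completely under the same conditions. With additional excitation, we identify PWA systems with convex walls that have either constant jumps or polynomially many convex regions (Theorem 2.6).
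- We construct a statistic of the state alone whose correlations are moments of a *nonnegative* measure on the guard normals (Proposition 3.3). Contributions of different guards and cells therefore cannot cancel.

The results have limitations. The state is measured exactly, and noise of known covariance must enter every coordinate. This excludes second-order mechanical models in which only the velocities are disturbed. The exponents of our polynomials are large, so the contribution is a complexity result and we report no experiments.

### 1.1 Related Work

Algorithms with global guarantees on arbitrary data are exponential in the dimension [1, 13]. The PARC method [2] fits arg-max partitions by local optimization. Block, Simchowitz and Tedrake [3] obtain polynomial regret for such partitions under noise smoothing, but assume an oracle for the intractable fitting problem. Murari et al. [16] locate the hyperplanes of piecewise smooth systems by applying RANSAC to detected velocity jumps, which must stand out individually from the noise. Threshold estimation for scalar diffusions is studied in [12]. We know of no earlier guarantee for discontinuous PWA diffusions that is polynomial in both the dimension and the number of guards.

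One-hidden-layer ReLU networks are continuous GLS. Learning them from independent noisy Gaussian samples is hard under lattice assumptions [14], and is tractable with queries [5]. That temporal correlation can remove such barriers is known for Boolean functions [4] and Markov random fields [9].

Our extraction of directions from moments (Sec. 3.3) adapts the recursive compression of Liu and Li [15] and of Diakonikolas and Kane [7]. This method recently gave fully polynomial algorithms for *positive* sums of ReLUs with Gaussian inputs [6, 18], with a tensor-train [17] implementation in [18]. Our sampling step is that of [8]. We prove the version we need, and claim no novelty for the compression idea. The new step is the reduction of a closed-loop, signed, non-additive system to a positive moment problem. It is motivated by the fact that diffusion bridges see only certain derivatives of the drift [11].

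## 2 PROBLEM STATEMENT

*Notation.* We write $|\cdot|$ for the Euclidean norm. For affine functions $g$ and $g'$, let $\|g\|$ be the norm of the coefficient vector and $\operatorname{dist}(g,g')=\min_\pm\|g\pm g'\|$. A single parameter $H\ge\max(n,k)$ bounds all sizes and inverse margins.

We observe $x(0),x(h),x(2h),\dots$ up to time $T$, where
$$dx=F(x)\,dt+dW$$
and $W$ is a standard Brownian motion. Any known nonsingular noise covariance reduces to this case by a linear change of coordinates. Running times count real arithmetic operations. Gaussian sampling and symmetric eigendecomposition are treated as polynomial-time primitives.

### 2.1 Piecewise Smooth Systems

Let $\mathcal X$ be an open convex subset of the ball $\{|x|\le H\}$. Let $\mathcal X^\circ$ be the set of its points at distance at least $1/H$ from its boundary. The *guards* are affine functions $g_i(x)=c_i\cdot x+b_i$ with $|c_i|=1$, for $i\in[k]$. The sets $\Sigma_i=\{x\in\mathcal X:g_i(x)=0\}$ cut $\mathcal X$ into cells.

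*Definition 2.1 (Piecewise Smooth System).* The system is *piecewise smooth* if, on each cell, $F$ is the restriction of a $C^2$ map on $\mathcal X$ whose value and first two derivatives are bounded by $H$.

We set $F=0$ outside $\mathcal X$, which does not affect the path before it leaves $\mathcal X$. The drift is then bounded. Hence the equation has a unique weak solution, which is strong Markov and whose law is given by Girsanov's formula [10].

A point $p\in\Sigma_i$ is *regular* if it lies on no other guard. Let $F_+$ and $F_-$ be the pieces adjacent to $p$ on the sides $g_i>0$ and $g_i<0$. The *jump* and the *kink* at $p$ are
$$J_i(p)=(F_+-F_-)(p),\qquad K_i(p)=D(F_+-F_-)(p)\,c_i .$$
Guard $i$ is *continuous* if $J_i$ vanishes identically, and *discontinuous* otherwise.

*Definition 2.2 (Exposed Point).* A point $p\in\Sigma_i\cap\mathcal X^\circ$ is *exposed* if $|g_j(p)|\ge1/H$ for all $j\ne i$, and

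- $|J_i(p)|\ge 1/H$ when guard $i$ is discontinuous;
- $|K_i(p)|\ge 1/H$ when guard $i$ is continuous.

*Definition 2.3 (Exciting Trajectory).* A set is *frequently visited* if the path meets it during at least $T/H$ of the intervals $[m-1,m]$, $m\in\mathbb N$, $m\le T$. The trajectory is *exciting* if:

- **(E1)** it stays in $\mathcal X^\circ$ on $[0,T]$;
- **(E2)** for each $i$, the set of exposed points of $\Sigma_i$ is frequently visited.

These conditions concern the realized path. They require neither stationarity nor a dwell time, and the algorithm is not told when the visits occur. Evaluating at an exposed point shows that $\operatorname{dist}(g_i,g_j)\ge 1/(2H^2)$ for $i\neq j$. Parallel guards are allowed.

### 2.2 Piecewise Affine Systems with Convex Walls

Suppose now that all pieces are affine. They may have exponentially many independent parameters, so recovering $F$ itself requires some structure. The *wall* $\mathcal W_i$ is the set of regular points of $\Sigma_i$ at which the two adjacent affine maps differ.

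*Definition 2.4 (Convex Walls).* A PWA system has *convex walls* if each $\mathcal W_i$ has convex closure. Such a system is

- *additive* if, for each $i$, the affine map $F_+-F_-$ is the same at all points of $\mathcal W_i$;
- *partitioned* if removing the closed walls from $\mathcal X$ leaves at most $H$ components, called *regions*, all of them convex.

The following models have this form.

1. A GLS with distinct guard hyperplanes and nonzero $A_1,\dots,A_k$ is additive. Each wall fills its hyperplane.
2. A sum $A_0\bar x+\sum_P\mathbf 1_P(x)A_P\bar x$ over polyhedra, no two of which share a facet hyperplane, is additive. The walls are the facets.
3. A partition by $\arg\max_j(w_j\cdot\bar x)$ into at most $H$ regions with distinct dynamics is partitioned, provided different adjacent pairs are separated by different hyperplanes. The walls are the common facets.
4. An oblique decision tree with distinct hyperplanes and at most $H$ leaves with distinct dynamics is partitioned. The wall of a node is the part of its hyperplane inside that node's polyhedron.

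Additive systems can have exponentially many modes. To determine the extent of the walls and the dynamics of each region, we use two more conditions.

- **(E3)** For all $i\ne j$ and $\sigma=\pm1$, either $\sigma g_j>0$ throughout $\mathcal W_i$, or the set of exposed points of $\Sigma_i$ with $\sigma g_j<0$ is frequently visited.
- **(E4)** In each region, the set of points of $\mathcal X^\circ$ with $|g_i|\ge1/H$ for all $i$ is frequently visited.

### 2.3 Main Results

There are absolute constants $C$ and $H_0$ such that the following theorems hold whenever
$$H\ge H_0,\qquad h\le H^{-C},\qquad T\ge H^C .$$
The algorithms are randomized. They receive $k$, $H$, $h$ and the data, and use at most $H^C$ operations per data point.

**Theorem 2.5 (Guards).** *For every piecewise smooth system, outside an event of probability at most $e^{-H}$, the following holds. If the trajectory is exciting, then Algo. 1 returns $\hat g_1,\dots,\hat g_k$ that satisfy, after relabeling, $\operatorname{dist}(\hat g_i,g_i)\le 1/H$ for all $i$.*

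**Theorem 2.6 (Models).** *Suppose that the system satisfies Definition 2.1 and is known to be of one of the following types:*

1. *a GLS, with conditions (E1)–(E2);*
2. *an additive PWA system with convex walls, with conditions (E1)–(E3);*
3. *a partitioned PWA system with convex walls, with conditions (E1)–(E4).*

*Outside an event of probability at most $e^{-H}$, the following holds. If the trajectory satisfies the listed conditions, then the algorithm of Sec. 4 recovers the guards and the matrices to accuracy $1/H$. The matrices are, respectively, $A_0,\dots,A_k$, the differences across the walls, and the dynamics of the regions. The returned model satisfies $|\hat F(x)-F(x)|\le1/H$ for all $x\in\mathcal X$ outside a union of slabs of total width at most $1/H$.*

All structural and excitation conditions remain true when $H$ is increased. Accuracy $\epsilon$ therefore needs a sampling rate, a horizon and a running time that are polynomial in $H$ and $1/\epsilon$.

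## 3 ALGORITHM

The algorithm finds one guard per round. Each round has three steps:

1. Discard the data close to the guards already found.
2. Use the remaining data to produce a list of candidate normals.
3. Scan the offsets along each candidate, and keep the thin slab with the largest response.

*Scales.* For a large absolute constant $C_1$, put
$$\Lambda=H^{-8},\qquad \eta=H^{-C_1},\qquad d=\lceil\eta^{-10}\rceil,\qquad \theta=\eta^{71},\qquad \tau=\theta^4 .$$
Let $\varepsilon_i=\sqrt\tau$ for a discontinuous guard and $\varepsilon_i=\tau$ for a continuous one.

We write $a\lesssim b$ if $a\le H^cb$ for an absolute constant $c$ that does not depend on $C_1$. Finitely many such bounds occur. We can thus fix $C_1$ so that each quantity shown to be $\lesssim\eta$ is smaller than each quantity shown to be $\gtrsim1$. The constants $C$ and $H_0$ are chosen afterwards. Rounding durations to even multiples of $h$ then changes them by a relative amount below $\tau^4$, which we ignore.

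A quantity $\exp(-\Omega(H^2))$ is called *negligible*. For $H\ge H_0$ it is smaller than every power of $\tau$ that we use. Since $n\le H$, Brownian motion travels farther than $H\sqrt s$ within time $s$ with negligible probability.

### 3.1 Distribution of the Samples

Let $y_j=x(j\Lambda)$ for $1\le j\le N=\lfloor T/\Lambda\rfloor-1$. We call these points the *samples*, and write $\langle f\rangle=N^{-1}\sum_jf(y_j)$.

**Lemma 3.1.** *Let $X\sim\mathcal N(\xi,sI)$ with $|\xi|\le H$ and $\Lambda/2\le s\le2\Lambda$. Let $g,g'$ be affine with unit normals and offsets at most $H$. For $0<u\le w$,*
$$\Pr(|g(X)|\le u)\le u/\sqrt s,\qquad \Pr(|g(X)|\le u,\ |g'(X)|\le w)\lesssim \frac{uw}{\operatorname{dist}(g,g')} .$$

*Proof.* The first bound follows from the Gaussian density. For the second, assume that the normals have inner product $\rho\ge0$, and put $q=g'-\rho g$. Then $q(X)$ is independent of $g(X)$, and the event forces $|q(X)|\le2w$.

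We have $\|g'-g\|\le\|q\|+(1-\rho)\|g\|$ and $1-\rho\le\sqrt{1-\rho^2}\le\|q\|$. Hence $\|q\|\gtrsim\operatorname{dist}(g,g')$. Moreover, $\mathbb E\,q(X)^2=q(\xi)^2+s|\nabla q|^2\gtrsim\|q\|^2$. Finally, every real Gaussian variable $G$ satisfies $\Pr(|G|\le w)=O(w/\sqrt{\mathbb EG^2})$. □

The algorithm rounds each object that it tests against the data to at most $H^{C_2}$ bits, where $C_2$ depends on $C_1$. Each function that we average is determined by these bits and by the true system. It therefore belongs to a family of size $\exp(\mathrm{poly}(H))$ that is fixed before the path is drawn. A union bound over this family allows the same data to be reused adaptively.

**Lemma 3.2.** *Outside an event of probability $e^{-2H}$, the following holds under (E1) for every $f:\mathbb R^n\to[0,1]$ in this family:*
$$\langle f\rangle\le2\sup_{\xi\in\mathcal X}\mathbb Ef(\xi+W_\Lambda)+\tau^3. \tag{1}$$
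*Moreover, if a set $E$ named in (E2)–(E4) is frequently visited, then*
$$\langle f\rangle\ge H^{-10}\inf_{p\in E,\ \Lambda\le s\le2\Lambda}\mathbb Ef(p+W_s)-\tau^3. \tag{2}$$

*Proof.* Over a time $2\Lambda$, the martingale in the Girsanov exponent has quadratic variation at most $2H^{-6}$. The density is thus in $[1/2,2]$, except with negligible probability under either law. Conditioning $y_j$ on the path up to time $(j-1)\Lambda$ and applying Azuma's inequality gives (1).

Let $\alpha$ be the infimum in (2). Let $V_j$ indicate a visit to $E$ during $[(j-2)\Lambda,(j-1)\Lambda]$. Apply the strong Markov property at the first such visit. Given the path up to time $(j-2)\Lambda$, the variable $f(y_j)-\alpha V_j/2$ then has nonnegative mean, up to a negligible term. Apply Azuma's inequality to even and odd $j$ separately. Frequent visits give $N^{-1}\sum_jV_j\ge\Lambda/(3H)$, and (2) follows. For large $C$, the deviation bounds survive the union bound. □

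A point $y$ is *near* guard $i$ if $|g_i(y)|\le2H\theta$. The two lemmas give the following facts for an exciting trajectory.

- **(S1)** The fraction of samples near a given guard is $\lesssim\theta$. The fraction near two guards is $\lesssim\theta^2$.
- **(S2)** If a candidate $g$ has $\operatorname{dist}(g,g_i)\ge\eta^2$, the fraction of samples near guard $i$ with $|g|\le\eta^3$ is $\lesssim\theta\eta$.
- **(S3)** Let $E\subseteq\Sigma_i$ be a frequently visited set from (E2) or (E3). A fraction $\gtrsim\theta$ of the samples satisfy $|g_i|\le\theta$ and lie within $1/(4H^2)$ of $E$.

We call the samples in (S3) the *witnesses* of $E$. They are at distance at least $1/(2H)$ from the other guards. At their projections on $\Sigma_i$, we have $|J_i|\ge 1/(2H)$ or $|K_i|\ge 1/(2H)$, according to the type of the guard. This is because $J_i$ and $K_i$ are $2H$-Lipschitz there.

### 3.2 A Statistic that Responds to Switching

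Starting at a sample $y$, wait for a time $\theta^2$ and then read three consecutive intervals of length $\tau$. If the first interval starts at time $t$, set
$$\beta=\frac{2x(t+\tau/2)-x(t)-x(t+\tau)}{\sqrt\tau},\qquad z=\frac{x(t+2\tau)-x(t+\tau)}{\sqrt\tau}.$$
Define $\beta'$ on the third interval in the same way as $\beta$. The *response* is
$$R=\mathsf B(\beta\beta^\top-I,\ \beta'\beta'^\top-I),\qquad \mathsf B(M,M')=3\operatorname{tr}M\operatorname{tr}M'-2\operatorname{tr}(MM').$$

The coefficients of $\mathsf B$ matter. In the plain correlation $\operatorname{tr}(MM')$, the normal and tangential components of a jump contribute with opposite signs. In $\mathsf B$, they add up to the squared norm of the jump.

Let $\gamma$ be the standard normal density, $\Phi(t)=\min(t,1-t)$, and
$$r(\omega)=\frac{\omega^3}{2}\int_0^1\Phi(t)^2e^{-\omega^2t/2}\,dt .$$
Let $\psi$ be a function of $z$ and of independent auxiliary randomness. For standard Gaussian $z$, assume $\mathbb E\psi^2\le1$ and write $\hat\psi(\xi)=\mathbb E[\psi e^{\mathrm i\xi\cdot z}]$.

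**Proposition 3.3 (Response).** *Let $y\in\mathcal X^\circ$, and let $\varepsilon$ be the largest $\varepsilon_i$ among the guards near $y$.*

1. *If no guard is near $y$, then $|\mathbb E_y[R\psi]|\lesssim\tau^3$.*
2. *If only guard $i$ is near $y$, and $p$ is the projection of $y$ on $\Sigma_i$, then, up to an error $\lesssim\theta^2\varepsilon^2+\tau^3$,*
$$\mathbb E_y[R\psi]=\frac{\theta}{2\pi}\,\gamma\Big(\frac{g_i(y)}\theta\Big)\int_{\mathbb R} r(\omega)^2\Big(\frac{\tau|J_i(p)|^2}{\omega^2}+\frac{\tau^2|K_i(p)|^2}{\omega^4}\Big)\hat\psi(\omega c_i)\,d\omega .$$
3. *If several guards are near $y$, then $|\mathbb E_y[R\psi]|\lesssim\theta\varepsilon^2+\tau^3$.*

The proof is given in Appendix A. We now choose $\psi$ so as to measure high-order moments of the normals.

*Trains.* Let $G_l$ be matrices of size $(r_{l-1}n)\times r_l$ with orthonormal columns, where $r_0=1$ and $r_l\le k$. We call them *cores*. They define isometries
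$$U_0=1,\qquad U_l=(U_{l-1}\otimes I_n)G_l:\ \mathbb R^{r_l}\to(\mathbb R^n)^{\otimes l}.$$
If $r_D=1$, then $U_D$ is a unit tensor, called a *train* of order $D$. The tensor product of two trains is a train.

*Test polynomials.* Put $m=4d^2$. Draw independent standard Gaussian vectors $\zeta_1,\dots,\zeta_m$, let $\bar\zeta$ be their mean, and set $Z_l=\zeta_l-\bar\zeta+z/\sqrt m$. For a train $\mathcal T$ of even order $D\le2d$, let
$$P_{\mathcal T}=\binom mD^{-1/2}\sum_{l_1<\dots<l_D}\langle\mathcal T,Z_{l_1}\otimes\dots\otimes Z_{l_D}\rangle .$$
This is computable in polynomial time. Indeed, the sum equals $s_D(m)$ for the recursion
$$s_l(j)=s_l(j-1)+G_l^\top\big(s_{l-1}(j-1)\otimes Z_j\big),$$
with $s_0\equiv1$ and $s_l(0)=0$ for $l\ge1$. For $D=0$ we have $\mathcal T=1$ and $P_{\mathcal T}=1$.

When $z$ is standard Gaussian, the $Z_l$ are independent standard Gaussian vectors and $z=m^{-1/2}\sum_lZ_l$. The terms of $P_{\mathcal T}$ are then orthogonal, and
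$$\mathbb EP_{\mathcal T}^2=1,\qquad \hat P_{\mathcal T}(\omega c)=\kappa_D(\mathrm i\omega)^De^{-\omega^2/2}\langle\mathcal T,c^{\otimes D}\rangle\quad(|c|=1). \tag{3}$$
Here $\kappa_D^2=\binom mDm^{-D}$. Since $m\ge D^2$, this lies between $1/(2\,D!)$ and $1/D!$.

*Queries.* A *filter* $\chi$ is a $\{0,1\}$-valued function defined by inequalities on estimated guards. Let $\operatorname{clip}$ denote truncation to $[-\tau^{-6},\tau^{-6}]$. The algorithm computes
$$Q(\chi,\mathcal T)=\frac{(-1)^{D/2}}N\sum_{j=1}^N\chi(y_j)\operatorname{clip}(R_jP_{\mathcal T,j}).$$
Before evaluating $Q$, it rounds the cores so that $\mathcal T$ changes by at most $\tau^4$.

**Proposition 3.4 (Moments).** *Outside an event of probability $2e^{-2H}$, an exciting trajectory has the following property. Let $I\subseteq[k]$ be nonempty and $\varepsilon=\max_{i\in I}\varepsilon_i$. Let $\chi$ vanish at all points of $\mathcal X$ near a guard outside $I$. Then there are weights $w_{i,D}\ge0$ such that, for every train $\mathcal T$ of even order $D\le2d$,*
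$$\Big|Q(\chi,\mathcal T)-\sum_{i\in I}w_{i,D}\langle\mathcal T,c_i^{\otimes D}\rangle\Big|\lesssim\theta^3\varepsilon^2 .$$
*The weights satisfy:*

- *(a) $w_{i,D}\lesssim\theta\varepsilon_i^2\,\langle\chi\mathbf 1_{\text{near }i}\rangle$.*
- *(b) $w_{i,D}\gtrsim(D+1)^{-6}\theta^2\varepsilon_i^2$ if $\chi=1$ on the witnesses of some set $E\subseteq\Sigma_i$ as in (S3).*
- *(c) $w_{i,D}=0$ if $J_i=K_i=0$ at the projection of every retained sample that is near guard $i$ only.*

*Proof.* Under the Wiener law, $R$ and $P_{\mathcal T}$ are independent, so $\|RP_{\mathcal T}\|_2\lesssim1$. Let $L$ be the Girsanov density. Clipping changes the conditional mean by at most
$$\|L\|_4\,\|RP_{\mathcal T}\|_2\,\Pr(|RP_{\mathcal T}|>\tau^{-6})^{1/4}\lesssim\tau^3 .$$
By Azuma's inequality and the union bound, $Q$ is within $\tau^3$ of the average of its conditional means.

Apply Proposition 3.3 to each sample. By (S1), the average error is $\lesssim\theta\cdot\theta^2\varepsilon^2+\theta^2\cdot\theta\varepsilon^2+\tau^3\lesssim\theta^3\varepsilon^2$. By (3), the main terms give
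$$w_{i,D}=\Big\langle\chi\,\mathbf 1_{\text{near }i\text{ only}}\ \theta\,\gamma(g_i/\theta)\,\big(a_{D,2}\,\tau|J_i|^2+a_{D,4}\,\tau^2|K_i|^2\big)\Big\rangle ,$$
where $J_i$ and $K_i$ are evaluated at the projection, and
$$a_{D,e}=\frac{\kappa_D}{2\pi}\int r(\omega)^2\omega^{D-e}e^{-\omega^2/2}\,d\omega .$$

We have $\kappa_D|\omega|^De^{-\omega^2/2}\le1$ and $|r(\omega)|=O(\min(|\omega|^3,|\omega|^{-3}))$. Thus $a_{D,e}=O(1)$.

For $\omega\ge1$, integrating over $t\le1/(2\omega^2)$ gives $r(\omega)=\Omega(\omega^{-3})$. For $D\ge2$ and $\omega\in[\sqrt D,\sqrt D+1]$, Stirling's formula gives $\kappa_D\omega^De^{-\omega^2/2}=\Omega(D^{-1/4})$. Hence $a_{D,e}=\Omega((D+1)^{-6})$, which also holds for $D=0$. Claims (a)–(c) follow, using (S3) for (b). □

### 3.3 Finding Candidate Normals

The procedure FindNormals($\chi$) has two phases.

*Compression.* For $l=1,\dots,d$, let $(u_\alpha)$ be the columns of $U_{l-1}\otimes I_n$. There are at most $kn$ of them, and each is a train. Form the matrix with entries $Q(\chi,u_\alpha\otimes u_{\alpha'})$ and symmetrize it. Let $G_l$ consist of its top $k$ eigenvectors, or of all of them if there are fewer.

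*Sampling.* The vectors $f_{a,b,\pm}=(e_a\pm e_b)/(2\sqrt n)$, for $(a,b)\in[n]^2$, satisfy $\sum ff^\top=I$. Choose a column $u$ of $U_d$ uniformly. Draw a string of $d$ labels $(a_l,b_l,\pm_l)$ with probability $\langle u,f_1\otimes\dots\otimes f_d\rangle^2$, where $f_l$ is the vector with the $l$-th label. Output a top unit eigenvector of the symmetric part of
$$S=\frac nd\sum_{l=1}^d\pm_l\,e_{a_l}e_{b_l}^\top ,$$
rounded to accuracy $\eta^5$ and renormalized. Repeat this phase $H^3$ times.

The string is drawn from right to left. Start with the coordinate vector $v$ of $u$. At step $l$, pick $f$ with probability $|(I\otimes f^\top)G_lv|^2$, and replace $v$ by the normalization of $(I\otimes f^\top)G_lv$. This has the required law because each $U_{l-1}$ is an isometry.

**Lemma 3.5.** *In the setting of Proposition 3.4, let $i\in I$ satisfy $\varepsilon_i=\varepsilon$ and the hypothesis of (b). Except with negligible probability, FindNormals($\chi$) lists a vector within $\eta^4$ of $\pm c_i$.*

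*Proof.* At step $l$, put $v_j=(U_{l-1}\otimes I)^\top c_j^{\otimes l}$. The computed matrix is within $\delta\lesssim\theta^3\varepsilon^2$, in operator norm, of
$$M=\sum_{j\in I}w_{j,2l}\,v_jv_j^\top .$$
Since $M$ has rank at most $k$, the discarded eigenvalues are at most $\delta$. The quadratic form of $M$ is therefore at most $2\delta$ on unit vectors of the discarded subspace.

All weights are nonnegative, so $M\succeq w_{i,2l}v_iv_i^\top$. The discarded component of $v_i$ thus has squared norm at most $2\delta/w_{i,2l}\lesssim d^6\theta$. Also, $|v_i|=|U_{l-1}^\top c_i^{\otimes(l-1)}|$. Summing over $l$ gives
$$1-|U_d^\top c_i^{\otimes d}|^2\lesssim d^7\theta\lesssim\eta .$$
In particular, the projection $v$ of $c_i^{\otimes d}$ on the range of $U_d$ satisfies $|v-c_i^{\otimes d}|\le1/8$.

If the string were drawn from the tensor $c_i^{\otimes d}$, its labels would be independent. We would have $\mathbb ES=c_ic_i^\top$ and $\mathbb E\|S-c_ic_i^\top\|_F^2\le n^2/d$. Call a string *good* if $\|S-c_ic_i^\top\|_F\le2n/\sqrt d$. Let $\Pi$ be the sum of $(f_1\otimes\dots\otimes f_d)(f_1\otimes\dots\otimes f_d)^\top$ over good strings. Then $0\preceq\Pi\preceq I$, and Markov's inequality gives $\langle c_i^{\otimes d},\Pi c_i^{\otimes d}\rangle\ge3/4$.

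The actual probability of a good string is therefore
$$\frac{\operatorname{tr}(U_d^\top\Pi U_d)}{r_d}\ge\frac{\langle v,\Pi v\rangle}k\ge\frac1{2k}.$$
One of the $H^3$ strings is good, except with negligible probability. Since $c_ic_i^\top$ has spectral gap $1$, the resulting eigenvector is within $O(n/\sqrt d)\lesssim\eta^5$ of $\pm c_i$. □

### 3.4 Analysis of the Algorithm

**Algorithm 1: Guard Recovery.**

```
Data: sampled trajectory, number of guards k, bound H.
1  χ ← 1
2  for ℓ = 1, …, k do
3      𝒞 ← FindNormals(χ)
4      𝒢 ← { x ↦ c·x + b : c ∈ 𝒞, b ∈ η⁴ℤ ∩ [−H, H] }
5      ĝ_ℓ ← a maximizer over g ∈ 𝒢 of Q(χ·1[|g| ≤ η³], 1)
6      χ ← χ·1[|ĝ_ℓ| > η]
7  return ĝ_1, …, ĝ_k
```

*Proof of Theorem 2.5.* We show by induction that each round returns a function within distance $\eta^2$ of a guard that has not yet been found. Let $I$ index the remaining guards, and let $i\in I$ attain $\varepsilon=\max_{j\in I}\varepsilon_j$.

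On $\mathcal X$, each earlier estimate differs from its guard, up to sign, by at most $2H\eta^2$. Hence $\chi$ vanishes near the guards already found. It equals $1$ on the witnesses of the remaining guards. By Lemma 3.5, some $g^*\in\mathcal G$ has $\operatorname{dist}(g^*,g_i)\le2\eta^4$. The slab $|g^*|\le\eta^3$ contains the witnesses of guard $i$. By Proposition 3.4(b), its score in Line 5 is $\gtrsim\theta^2\varepsilon^2$.

Now let $g\in\mathcal G$ be at distance at least $\eta^2$ from every remaining guard. By (S2) and Proposition 3.4(a), its score is $\lesssim\eta\theta^2\varepsilon^2$. Such a $g$ is not a maximizer, which completes the induction.

The algorithm makes $\mathrm{poly}(H)$ queries. Each costs $\mathrm{poly}(H)$ operations per sample. The failure probabilities sum to less than $e^{-H}$. □

*Remark 1.* The error caused by a discontinuous guard can exceed the whole signal of a continuous one. Line 6 removes that error together with the guard. For this reason the algorithm does not need to know the types of the guards.

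## 4 ALGORITHM FOR PIECEWISE AFFINE MODELS

We now prove Theorem 2.6. Run Algo. 1, and label and orient the guards so that $\|\hat g_i-g_i\|\le\eta^2$. We then find the walls, turn them into flags, and solve one least-squares problem.

### 4.1 Finding the Walls

Let $\mathcal D_i$ be the set of pairs $(j,\sigma)$, with $j\ne i$, such that $\sigma g_j>0$ throughout $\mathcal W_i$.

**Lemma 4.1.** *A regular point $p\in\Sigma_i$ belongs to $\mathcal W_i$ if and only if $\sigma g_j(p)>0$ for all $(j,\sigma)\in\mathcal D_i$.*

*Proof.* Necessity holds by definition. For sufficiency, note that $\mathcal W_i$ is a union of cells of the subdivision of $\Sigma_i$ by the other guards. If $p\notin\mathcal W_i$, join $p$ to a generic point of $\mathcal W_i$. The segment leaves the wall at a point around which the wall is bounded by a single set $\Sigma_i\cap\Sigma_j$. By convexity, the whole wall lies on one side of $\Sigma_j$, and $p$ lies on the other. □

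For a GLS, each wall fills its hyperplane. In that case we skip this step and use no inequalities in place of $\mathcal D_i$. Otherwise, put $\chi_i=\prod_{l\ne i}\mathbf 1[|\hat g_l|>\eta]$.

**Lemma 4.2.** *Under (E1)–(E3), $(j,\sigma)\in\mathcal D_i$ if and only if*
$$Q(\chi_i\mathbf 1[\sigma\hat g_j<0],1)<\eta\,Q(\chi_i,1).$$

*Proof.* Apply Proposition 3.4 with $I=\{i\}$. By (a), (b) and (S1), we have $\theta^2\varepsilon_i^2\lesssim Q(\chi_i,1)\lesssim\theta^2\varepsilon_i^2$.

If $(j,\sigma)\in\mathcal D_i$, the retained samples near guard $i$ project outside the wall. By (c), the left side is $\lesssim\theta^3\varepsilon_i^2$. Otherwise, (E3) and (b) show that it is $\gtrsim\theta^2\varepsilon_i^2$. □

The sets $\mathcal D_i$ are thus recovered exactly.

### 4.2 Constructing the Flags

An *anchor* is a sample, rounded to $\eta^2\mathbb Z^n$, at which $|\hat g_i|\ge H^{-7}$ for all $i$. Anchors exist by (1) and the first bound of Lemma 3.1.

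Fix an anchor $a$. Let $q_i^a(x)\in\{0,1\}$ indicate that the segment from $a$ to $x$ crosses $\mathcal W_i$. If $g_i(a)g_i(x)<0$, the segment meets $\Sigma_i$ at a point $x^*$ with
$$g_j(x^*)=\frac{g_{ij}^a(x)}{g_i(a)-g_i(x)},\qquad g_{ij}^a(x)=g_i(a)g_j(x)-g_j(a)g_i(x).$$
The denominator has the sign of $g_i(a)$. By Lemma 4.1, $q_i^a$ is therefore the indicator of an explicit polyhedron, off the zero sets of the functions $g_i$ and $g_{ij}^a$. Define $\hat q_i^a$ by the same inequalities, using the estimated guards.

The function $g_{ij}^a$ vanishes at $a$ and has size $\gtrsim1$ at an exposed point of $\Sigma_i$. Its gradient thus has norm $\gtrsim1$. Consequently $\hat q_i^a=q_i^a$ on $\mathcal X$, except within distance $\eta$ of these zero sets. This excludes at most $k^2$ slabs per anchor. By (1) and Lemma 3.1, the slabs contain a fraction $\lesssim\eta$ of the samples.

*Additive systems.* Choose one anchor $a$. Adding up the changes of the affine piece along the segment from $a$ to $x$ gives
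$$F(x)=\Theta\,\pi(x),\qquad \pi(x)=(1,q_1^a(x),\dots,q_k^a(x))\otimes\bar x .$$
The blocks of $\Theta$ are the dynamics at $a$ and the differences across the walls, oriented away from $a$.

*Partitioned systems.* By convexity, the region containing $a$ has indicator $\prod_i(1-q_i^a)$. By (2) and (E4), at least a fraction $H^{-11}$ of the samples give anchors in any given region. So $H^{14}$ uniformly chosen samples provide an anchor in every region, except with negligible probability.

Two anchors lie in the same region exactly when their estimated regions share at least a fraction $H^{-12}$ of the samples. Keep one anchor per region. Then $F=\Theta\pi$, where $\pi$ is the vector of region indicators tensored with $\bar x$.

In both cases $\|\Theta\|\lesssim1$. Let $\hat\pi$ denote the estimated features.

**Lemma 4.3.** *The smallest eigenvalue of $\langle\pi\pi^\top\rangle$ is $\gtrsim1$.*

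The proof is given in Appendix B.

### 4.3 Estimating the Matrices

*Proof of Theorem 2.6.* Let $v_j=(x(j\Lambda+\tau)-y_j)/\tau$. Return $\hat F=\hat\Theta\hat\pi$, where
$$\hat\Theta=\Big(\frac1N\sum_jv_j\hat\pi(y_j)^\top\Big)\langle\hat\pi\hat\pi^\top\rangle^{-1}.$$

The conditional mean of $v_j$ is bounded by $H$. If $y_j$ is near no guard, it differs from $F(y_j)$ by $\lesssim\sqrt\tau$. Moreover, $v_j$ is a bounded vector plus a Gaussian vector of covariance $I/\tau$. Use the sub-Gaussian form of Azuma's inequality, the union bound and (S1). Since $\hat\pi\ne\pi$ on a fraction $\lesssim\eta$ of the samples, we obtain, outside an event of probability $e^{-2H}$,
$$\Big\|\frac1N\sum_jv_j\hat\pi(y_j)^\top-\Theta\langle\pi\pi^\top\rangle\Big\|\lesssim\eta,\qquad \|\langle\hat\pi\hat\pi^\top\rangle-\langle\pi\pi^\top\rangle\|\lesssim\eta .$$

Lemma 4.3 now gives $\|\hat\Theta-\Theta\|\lesssim\eta$. Hence $|\hat F-F|\lesssim\eta$ on $\mathcal X$ outside at most $H^3$ slabs of width $2\eta$. For a GLS, $q_i^a=(1-\operatorname{sign}g_i(a)\operatorname{sign}g_i)/2$, which converts $\hat\Theta$ into estimates of $A_0,\dots,A_k$ with error $\lesssim\eta$. All steps cost $\mathrm{poly}(H)$ operations per sample, and the total failure probability remains below $e^{-H}$. □

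## 5 CONCLUSION

For systems driven by full-rank Brownian noise, one finely sampled and exciting trajectory removes the exponential dependence of guard recovery on the dimension and the number of guards. This holds for arbitrary smooth dynamics on the cells. It leads to complete identification of GLS and, with more excitation, of additive and partitioned PWA systems with convex walls. Questions left open include noise that enters only the velocities, measurement noise, nonconvex walls, and exponents small enough for practical use.

## A PROOF OF PROPOSITION 3.3

We work under the Wiener law started at $y$. The Girsanov density $\exp(\int F\cdot dW-\frac12\int|F|^2dt)$ factors as $L_0L_1L_2L_3$, over the waiting interval and the three intervals of length $\tau$.

Let $a$ be the state at the end of the wait. Discarding a negligible event, we may assume $|a-y|\le H\theta$ and $|L_0-1|\lesssim\theta$. In this appendix, $X=O(\delta)$ means that, given the path during the wait, $\|X\|_p\lesssim\delta$ for each fixed $p$. Such bounds for stochastic integrals follow from the Burkholder–Davis–Gundy inequality. Since $|F|\le H$, each of $L_1,L_2,L_3$ is $1+O(\sqrt\tau)$.

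Put $Y=\beta\beta^\top-I$. Let $m_1$ be the conditional mean of $L_1Y$ given the endpoints of the first interval. Define $m_3$ likewise for the third interval. Given these endpoints, the two Brownian bridges are independent of each other and of the rest of the path. Therefore
$$\mathbb E_y[R\psi]=\mathbb E\big[L_0L_2\,\psi\,\mathsf B(m_1,m_3)\big]. \tag{4}$$
The variable $\psi$ is independent of the waiting interval, and we use only its $L^2$ norm.

**Step 1: Smooth drifts cancel.** For every affine vector field $G$,
$$\mathbb E[Y\mid W_\tau]=0,\qquad \mathbb E\Big[Y\int_0^\tau G(W_t)\cdot dW_t\ \Big|\ W_\tau\Big]=0. \tag{5}$$
The first identity holds because $\beta$ is standard Gaussian and independent of $W_\tau$. For the second, the constant and symmetric parts of $G$ integrate to a function of $W_\tau$, by Itô's formula. The antisymmetric part gives a Lévy area. The map $W_t\mapsto W_\tau-W_{\tau-t}$ preserves the Wiener law and $W_\tau$. It sends $\beta$ to $-\beta$, so it preserves $Y$, and it reverses the sign of the area. This proves (5).

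Except with negligible probability, the three intervals are spent in the ball of radius $2H\sqrt\tau$ about $a$. If $F$ is given by one smooth piece on this ball, Taylor expansion gives
$$L_1=\Psi(W_\tau)+\int_0^\tau(DF(a)W_t)\cdot dW_t+O(\tau^{3/2})$$
for a polynomial $\Psi$. By (5), $m_1=O(\tau^{3/2})$.

If the ball meets only continuous guards, then $F$ is $H$-Lipschitz on it. So $L_1=1+F(a)\cdot W_\tau+O(\tau)$, and $m_1=O(\tau)$. In all cases $m_1=O(\sqrt\tau)$. The same three bounds hold for $m_3$.

**Step 2: Cases 1 and 3.** Call $a$ *close* if $|g_i(a)|\le2H\sqrt\tau$ for some $i$. Such a guard must be near $y$. The probability that $a$ is close is $\lesssim\sqrt\tau/\theta=\theta$. By Step 1, points $a$ that are not close contribute $\lesssim\tau^3$ to (4), and close points contribute $\lesssim\theta\varepsilon^2$. This proves cases 1 and 3.

**Step 3: Reduction to one dimension.** Suppose that only one guard is near $y$, and that $a$ is close. We drop the index $i$, and write $J=J(p)$ and $K=K(p)$. On the ball about $a$,
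$$F=F_0+G,\qquad F_0=\tfrac12(F_++F_-),\qquad G=\tfrac12\operatorname{sign}(g)\,(F_+-F_-).$$
For $x$ in this ball, expand $F_+-F_-$ in the normal direction, starting at the projection of $x$ on the guard. That projection is at distance $\lesssim\theta$ from $p$, and no other guard separates the two. We get
$$G(x)=\tfrac12\big(J\operatorname{sign}g(x)+K|g(x)|\big)+O(\theta\varepsilon/\sqrt\tau).$$
For a discontinuous guard, the error is $O(\theta)$. For a continuous guard, $F_+-F_-$ vanishes at the projection, and the error is $O(\theta|g|+g^2)=O(\theta\sqrt\tau)$. In both cases $G=O(\varepsilon/\sqrt\tau)$.

Let $L_1^0$ be the Girsanov factor of the drift $F_0$. Then
$$\log(L_1/L_1^0)=\int G\cdot dW+O(\sqrt\tau\,\varepsilon),\qquad \int G\cdot dW=O(\varepsilon).$$
Since $L_1^0=1+O(\sqrt\tau)$, it follows that $L_1=L_1^0+\int G\cdot dW+O(\sqrt\tau\,\varepsilon)$. By Step 1, the term $L_1^0$ contributes $O(\tau^{3/2})$ to $m_1$.

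Rescale each interval to unit length, and define
$$f(u)=\tfrac12\big(\sqrt\tau J\operatorname{sign}u+\tau K|u|\big),\qquad \mu(v,w)=\mathbb E\Big[Y\int_0^1f(v+c\cdot W_t)\cdot dW_t\ \Big|\ W_1=w\Big].$$
Let $v=g(a)/\sqrt\tau$, and let $w,w'$ be the rescaled displacements over the first and third intervals. We have shown that
$$m_1=\mu(v,w)+O(\theta\varepsilon),\qquad m_3=\mu(v+c\cdot w+c\cdot z,\,w')+O(\theta\varepsilon).$$

The function $f$ is affine on each half-line. The path $v+c\cdot W_t$ reaches $0$ with probability at most $2e^{-v^2/2}$. By (5), $\|\mu(v,w)\|_p\lesssim\varepsilon\,e^{-\Omega(v^2)}$ for each fixed $p$.

On $|v|\le2H$, the density of $v$ is $\theta\gamma(\theta v-g(y)/\theta)=\theta\gamma(g(y)/\theta)+O(\theta^2)$. Insert these estimates in (4), and extend the range of $v$ to $\mathbb R$ at negligible cost. Up to an error $\lesssim\theta^2\varepsilon^2+\tau^3$,
$$\mathbb E_y[R\psi]=\theta\,\gamma\Big(\frac{g(y)}\theta\Big)\int_{\mathbb R}\mathbb E\big[\psi\,\mathsf B\big(\mu(v,w),\mu(v+c\cdot w+c\cdot z,w')\big)\big]\,dv . \tag{6}$$

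**Step 4: Positivity.** We use the Fourier transform $\hat f(\omega)=\int f(u)e^{-\mathrm i\omega u}du$. Away from $\omega=0$,
$$\hat f(\omega)=-\frac{\mathrm i\sqrt\tau J}{\omega}-\frac{\tau K}{\omega^2},\qquad |\hat f(\omega)|^2=\frac{\tau|J|^2}{\omega^2}+\frac{\tau^2|K|^2}{\omega^4}.$$
Put $X_\omega=\int_0^1e^{\mathrm i\omega c\cdot W_t}\hat f(\omega)\cdot dW_t$. Here and below, the dot product and $\mathsf B$ are extended bilinearly to complex arguments. For $\omega\ne0$, the transform of $\mu$ in $v$ is $\mathbb E[YX_\omega\mid W_1=w]$. This follows from the stochastic Fubini theorem, by testing against Schwartz functions whose transforms vanish around $0$.

By Parseval's identity and the independence of $w,z,w'$, the integral in (6) equals
$$\frac1{2\pi}\int\mathsf B\big(\overline{M_-(\omega)},M_+(\omega)\big)\,\hat\psi(\omega c)\,d\omega, \tag{7}$$
where $M_+=\mathbb E[YX_\omega]$ and $M_-=\mathbb E[YX_\omega e^{-\mathrm i\omega c\cdot W_1}]$.

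We compute these two matrices. We have $\beta=\int_0^1\Phi'(t)\,dW_t$. The term of degree two in $\lambda$ of $\mathcal E_\lambda=e^{\lambda\cdot\beta-|\lambda|^2/2}$ is $\frac12\lambda^\top Y\lambda$. Apply the Cameron–Martin formula with drift $\Phi'\lambda$, and then, by analytic continuation, with drift $\Phi'\lambda-\mathrm i\omega c$. Since $\int_0^1\Phi'=0$, this gives
$$\mathbb E[\mathcal E_\lambda X_\omega]=\int_0^1(\hat f\cdot\lambda)\,\Phi'\,e^{\mathrm i\omega\Phi\,c\cdot\lambda}\,e^{-\omega^2t/2}\,dt,$$
$$\mathbb E[\mathcal E_\lambda X_\omega e^{-\mathrm i\omega c\cdot W_1}]=\int_0^1\hat f\cdot(\Phi'\lambda-\mathrm i\omega c)\,e^{\mathrm i\omega\Phi\,c\cdot\lambda}\,e^{-\omega^2(1-t)/2}\,dt .$$
Extract the quadratic terms, integrate $\Phi\Phi'=(\Phi^2/2)'$ by parts, and use $\Phi(1-t)=\Phi(t)$. We obtain
$$\lambda^\top M_+\lambda=\mathrm i\,r(\omega)(c\cdot\lambda)(\hat f\cdot\lambda),\qquad \lambda^\top M_-\lambda=\mathrm i\,r(\omega)(c\cdot\lambda)(V\hat f\cdot\lambda),$$
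where $V=2cc^\top-I$.

For vectors $u,u'$, let $M,M'$ be the symmetric parts of $uc^\top$ and $u'c^\top$. Then
$$\mathsf B(M,M')=3(u\cdot c)(u'\cdot c)-\big(u\cdot u'+(u\cdot c)(u'\cdot c)\big)=(Vu)\cdot u'.$$
Since $V^2=I$, we conclude that
$$\mathsf B(\overline{M_-},M_+)=r(\omega)^2\,|\hat f(\omega)|^2 .$$
Substituting into (7) and (6) proves case 2. □

## B PROOF OF LEMMA 4.3

Since $|\pi|\lesssim1$ on $\mathcal X$, it suffices to show that $\langle(u\cdot\pi)^2\rangle\gtrsim1$ for $u$ in an $\eta$-net of the unit sphere. We apply (2) to such squares, restricted to $\mathcal X$ and divided by a fixed power of $H$.

*Partitioned systems.* Some block $u_l$ of $u$ has norm at least $H^{-1/2}$. Let $p$ belong to the set in (E4) for region $l$, and let $\Lambda\le s\le2\Lambda$. The point $p+W_s$ lies in that region, except with negligible probability. There, $u\cdot\pi=u_l\cdot\bar x$, whose Gaussian second moment is $\gtrsim|u_l|^2$. The claim follows from (2).

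*Additive systems.* Write
$$U(x)=u\cdot\pi(x)=u_0\cdot\bar x+\sum_{i=1}^kq_i^a(x)\,u_i\cdot\bar x .$$
Fix $i\ge1$, an exposed point $p\in\Sigma_i$, and $s\in[\Lambda,2\Lambda]$. Represent $p+W_s$ as $X+\rho\zeta$, where $X\sim\mathcal N(p,(s-\rho^2)I)$ and $\zeta$ is an independent standard Gaussian vector. Here $\rho=H^{-C_0}$ for a large absolute constant $C_0$ that does not depend on $C_1$.

The hyperplanes $\{g_{lj}^a=0\}$ pass through $a$, whereas $|g_i(a)|\gtrsim1$. After normalization, they are therefore at distance $\gtrsim1$ from $g_i$. By Lemma 3.1, for $C_0$ large, the following hold together with probability at least $\rho/2$:

- $|g_i(X)|\le\rho$ and $|X-p|\le1/(4H)$;
- $X$ is at distance at least $2H\rho$ from all the hyperplanes $\{g_{lj}^a=0\}$.

On the ball of radius $H\rho$ about such an $X$, the flags $q_l^a$ with $l\ne i$ are constant. The flag $q_i^a$ is the indicator of one side of $\Sigma_i$. After a rotation, and outside a negligible event,
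$$U(X+\rho\zeta)=\ell_0(\zeta)+\mathbf 1[\zeta_1>t]\,\ell_1(\zeta),$$
where $|t|\le1$, the functions $\ell_0,\ell_1$ are affine, and $\|\ell_1\|\gtrsim|u_i|$.

The Gaussian $L^2$ norm of the right side is at least an absolute constant times $\|\ell_1\|$. To see this, split it into orthogonal parts: a function of $\zeta_1$, and $\zeta_j$ times a function of $\zeta_1$ for each $j\ge2$. For the first part, the bound follows by compactness in $t$ and the two coefficients of $\ell_1$ involved. For the others, it follows because the variance of $\mathbf 1[\zeta_1>t]$ is bounded below.

Now (2) gives $|u_i|^2\lesssim\langle U^2\rangle+\tau^3$ for every $i\ge1$. It also gives
$$|u_0|^2\lesssim\langle(u_0\cdot\bar x)^2\rangle+\tau^3\lesssim\langle U^2\rangle+\sum_{i\ge1}|u_i|^2+\tau^3 .$$
Summing these bounds yields $1\lesssim\langle U^2\rangle+\tau^3$, which proves the claim. □
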